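\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}

\newcommand{\bin}{\ensuremath{\{0,1\}}}
\newcommand{\PPMk}[1]{\ensuremath{\mathrm{PPM}_{#1}}}
\newcommand{\PPMun}{\ensuremath{\mathrm{PPM}^*}}
\newcommand{\occ}[2]{\ensuremath{\mathrm{occ}(#1,#2)}}
\newcommand{\pre}{\upharpoonright}
\newcommand{\T}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Normal Sequences and the $N/\log N$ Threshold for \PPMun:\\
Enumerations, Bounded PPM and Lempel-Ziv 77}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jordon and Moser exhibited an enumeration of all binary strings, in order of length, whose first $N$ bits \PPMun{} encodes in $O(N\log\log N/\log N)$ bits. On it Lempel-Ziv 78 has compression ratio $1$, and Bounded PPM of any fixed order has ratio at least $1/2$. We show how far this can be improved for their version of PPM (binary alphabet, Method C, no exclusions). Every enumeration costs \PPMun{} $\Omega(N/\log N)$ bits, and theirs needs the extra factor $\log\log N$. We give an explicit enumeration, built from mirror images, that costs only $O(N/\log N)$ bits.

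The order $N/\log N$ is also the threshold for two stronger separations, which we obtain with normal sequences that are not enumerations. It is the least possible order of the \PPMun{} code length of a sequence that Lempel-Ziv 77 cannot compress. Furthermore, for every $f\to\infty$ there is a normal sequence with \PPMun{} code length $O(f(N)N/\log N)$ on which Bounded PPM has ratio $1$ even if its order is chosen in hindsight for each prefix. For bounded $f$ no such sequence exists.
\end{abstract}

\section{Introduction}

A binary sequence is \emph{normal} \cite{borel} if strings of equal length appear in it with equal limiting frequency. The normal sequences are those that no lossless finite-state transducer compresses \cite{schnorr,dai}, which makes them a natural place to compare stronger compressors. The standard examples are the \emph{enumerations}, which list the strings of length $1$, then those of length $2$, and so on, in any order within each length. Lempel-Ziv 78 (LZ78) \cite{lz78} compresses none of them. Pierce and Shields \cite{pierce} used de Bruijn strings to build enumerations that Lempel-Ziv 77 (LZ77) \cite{lz77} compresses to ratio $0$.

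Prediction by Partial Matching (PPM) encodes a bit using the statistics of a \emph{context}, a suffix of the input read so far. Bounded PPM of order $k$, written \PPMk{k}, starts from the longest context of length at most $k$ that it has met before \cite{cw}. \PPMun{} has no bound on the length, and prefers the shortest context that has always been followed by the same bit \cite{ct}. Jordon and Moser \cite{jm} (see also \cite{jordon}) proved that \PPMun{} compresses a de Bruijn enumeration $J$ to ratio $0$. Their estimate for a prefix of length $N$ is $O(N\log\log N/\log N)$ bits. They also showed that \PPMk{k} has ratio at least $1/2$ on $J$ for each fixed $k$.

This leaves room for improvement in three directions. Another enumeration might be compressed better. The order of Bounded PPM might be allowed to depend on the input. Finally, LZ78 might be replaced by LZ77, for which the long repetitions in $J$ are easy. Working with the version of PPM used in \cite{jm}, we show that all three questions have the threshold $N/\log N$.

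First, \PPMun{} needs $\Omega(N/\log N)$ bits on every enumeration, and $\Omega(N\log\log N/\log N)$ bits on $J$. The factor $\log\log N$ is the price of spreading the substrings evenly, as de Bruijn strings do. Our main result (Theorem~\ref{thm:main}) is that it can be avoided. The enumeration $M$ that lists $0\widetilde w$ and then $1w$ for each $w$ in lexicographic order, where $\widetilde w$ is $w$ reversed, costs only $O(N/\log N)$ bits.

Second, if \PPMun{} encodes a long prefix of a sequence in $CN/\log N$ bits, where $C\geq1$ is fixed, then some \PPMk{k} compresses that prefix to ratio $1-1/(300C)$ (Theorem~\ref{thm:limit}). This fails as soon as $C$ is allowed to tend to infinity, however slowly. There is then a normal sequence on which every order, even one chosen after seeing the prefix, needs $(1-o(1))N$ bits (Theorem~\ref{thm:final}). An order $k\geq N$ imposes no bound at all, so on this sequence \PPMun{} owes its advantage to its rule for selecting a context.

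Third, \PPMun{} needs $\Omega(N/\log N)$ bits on every sequence that LZ77 cannot compress, and a normal sequence attains this bound (Theorem~\ref{thm:lz}). The sequences in the second and third results are not enumerations.

Several ingredients come from earlier work. Reversals have been used to make sequences compressible with a stack by Mayordomo, Moser and Perifel \cite{mmp}, by Becher, Carton and Heiber \cite{bch}, and by Carton and Perifel \cite{cp}. The last of these papers mentions the list $u_1\widetilde u_1u_2\widetilde u_2\cdots$, a close relative of $M$. The ordering in Lemma~\ref{lem:pascal} comes from Pascal's triangle modulo $2$, as in Levin's normal number \cite{levin,bc}. Shortest deterministic contexts correspond to the minimal forbidden words of antidictionary compression \cite{cmrs}, and Becker et al.\ \cite{becker} have used the number of escapes of \PPMun{} to bound a repetitiveness measure, in the spirit of our Lemma~\ref{lem:z}.

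\section{Preliminaries}

Strings are finite, sequences are infinite, and both are binary. Logarithms are to base $2$. Positions are numbered from $0$. We write $x[i]$ for the bit of $x$ in position $i$, $\widetilde x$ for the reversal of $x$, and $S\pre N$ for the first $N$ bits of $S$. The number of possibly overlapping occurrences of $w$ in $x$ is $\occ{w}{x}$. Thus $S$ is normal if $\occ{w}{S\pre N}/N\to2^{-|w|}$ for all $w$. For a compressor $T$, the lower and upper limits of $|T(S\pre N)|/N$ are denoted by $\rho_T(S)$ and $R_T(S)$.

An \emph{enumeration} is a sequence $S=S_1S_2\cdots$ whose \emph{zone} $S_n$ is a concatenation of the $2^n$ strings of length $n$, each taken once. These strings are the \emph{blocks} of the zone. If $S\pre N$ ends in $S_n$, then $N=\Theta(n2^n)$, and so
\begin{equation}\label{eq:zone}
2^n=\Theta(N/\log N).
\end{equation}

Let $x$ have length $N$, and let $Y_0,Y_1,\ldots$ be the bits obtained by reading $x$ cyclically from a uniformly random position. The \emph{empirical entropy} of order $k$ is the conditional entropy $H_k(x)=H(Y_k\mid Y_0,\ldots,Y_{k-1})$. Stationarity and the chain rule give
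\begin{equation}\label{eq:chain}
1\geq H_0(x)\geq H_1(x)\geq\cdots,\qquad
\sum_{j<k}H_j(x)=H(Y_0,\ldots,Y_{k-1})\leq\log N.
\end{equation}
Cyclic counts are at least as large as ordinary counts, so the entropy bound for binomial coefficients gives
\begin{equation}\label{eq:binom}
B_k(x):=\sum_{v\in\bin^k}\log\binom{\occ{v0}{x}+\occ{v1}{x}}{\occ{v0}{x}}\leq NH_k(x).
\end{equation}

\section{Description of the PPM Algorithms}

As in \cite{jm}, we use Moffat's Method C \cite{moffat}, no exclusions, and exact arithmetic coding.

Suppose that $y$ has been read. For a string $w$ and a bit $b$, put $c_b(w)=\occ{wb}{y}$ and $c(w)=c_0(w)+c_1(w)$. Call $w$ \emph{deterministic} if exactly one of $c_0(w),c_1(w)$ is positive, and \emph{branching} if both are. A \emph{relevant context} is a suffix $w$ of $y$ with $c(w)\geq1$, that is, a suffix that also occurs earlier.

A branching context gives the bit $b$ probability $c_b(w)/(c(w)+2)$. A deterministic context gives probability $c(w)/(c(w)+1)$ to the bit it has seen. If the other bit arrives, an \emph{escape} is sent with probability $1/(c(w)+1)$, and the encoder tries the next shorter suffix. Below the empty context both bits have probability $1/2$.

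The \emph{cost} of a position is the sum of $-\log p$ over the probabilities $p$ of the symbols sent there. We write $L_k(x)$ and $L_*(x)$ for the total cost of $x$ under \PPMk{k} and \PPMun. These differ from the output lengths by $O(1)$.

Throughout, the input is a prefix of a fixed sequence in which both bits occur. The positions encoded before the empty context is branching form the \emph{start-up}. Their number and their cost are $O(1)$, with a constant that depends on the sequence but not on $k$.

\subsection{Bounded PPM}

\PPMk{k} starts each position in the longest relevant context of length at most $k$. The following estimates are of a standard kind.

\begin{lemma}\label{lem:binom}
Let $v\in\bin^k$, $\alpha=\occ{v0}{x}$, $\beta=\occ{v1}{x}$ and $T=\alpha+\beta\geq1$. Consider the $T$ positions of $x$ immediately preceded by $v$, and their costs under \PPMk{k}.
\begin{enumerate}
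\item Without the first of them, they cost at least $\log\binom{T}{\alpha}$ in total.
\item Without the first $0$ and the first $1$ among them, they cost at most $\log\binom{T}{\alpha}+3\log(T+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the $j$th of these positions, $j\geq2$, the encoder starts in $v$. The probability of the first symbol sent has denominator $j$ or $j+1$. Its numerator is $\max(1,r-1)$ if the position completes the $r$th occurrence of $vb$. In part 1 the numerators multiply to at most $\alpha!\beta!$ and the denominators to at least $T!$. In part 2 no escape is sent, the numerators multiply to at least $\alpha!\beta!/T^2$, and the denominators to at most $(T+1)!$.
\end{proof}

\subsection{\PPMun}

\PPMun{} starts in the shortest deterministic relevant context, or in the longest relevant context if none is deterministic. (In \cite{jm} a context is stored only when deleting its last bit leaves a repeated string. Every nonempty relevant context meets this condition.)

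Consider a position after the start-up, holding the bit $b$. Let $v$ be the longest branching suffix of $y$, and let $av$ be the suffix of $y$ that is one bit longer. All suffixes of $v$ are branching. All longer relevant contexts are deterministic and predict the same bit. Hence $b$ receives the total probability
\begin{align}
&\frac{c_b(v)}{c(v)+2}&&\text{if }c(av)=0,\tag{P1}\\
&\frac{c(av)}{c(av)+1}&&\text{if }c_b(av)>0,\tag{P2}\\
&\frac1{c(av)+1}\cdot\frac{c_b(v)}{c(v)+2}&&\text{otherwise.}\tag{P3}
\end{align}
A position of the third kind is called a \emph{miss}. Let $m_i$ be the length of the longest relevant context once $i$ bits have been read.

\begin{lemma}\label{lem:miss}
A miss costs at least one bit. For a position $i$ after the start-up, the following hold.
\begin{enumerate}
\item If reading position $i$ makes some string branching, then $i$ is a miss.
\item If $i$ is not a miss, then $m_{i+1}=m_i+1$.
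\end{enumerate}
\end{lemma}

\begin{proof}
The first factor in (P3) is at most $1/2$. A string that becomes branching is a deterministic relevant context that predicts the wrong bit, so $av$ predicts the wrong bit too. If $i$ is not a miss, the longest relevant context $w$ has $c_b(w)>0$, so $wb$ is relevant at the next step. The inequality $m_{i+1}\leq m_i+1$ always holds.
\end{proof}

Call $v$ \emph{special} in $x$ if $v0$ and $v1$ both occur in $x$ and, in addition, either $0v$ and $1v$ both occur in $x$ or $v$ is a prefix of $x$. All our upper bounds for \PPMun{} come from counting special strings.

\begin{lemma}\label{lem:special}
$\displaystyle L_*(x)\leq O(1)+8\sum_{v\text{ special in }x}\log(\occ{v}{x}+2).$
\end{lemma}

\begin{proof}
Charge each position after the start-up to its pair $(a,v)$. At that moment $v$ is branching and $av$ is not, so some occurrence of $v$ is not preceded by $a$. Hence $v$ is special in $x$.

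Fix $(a,v)$ and let $T=\occ{v}{x}$. Case (P1) arises at most once, since afterwards $c(av)>0$, and it costs at most $\log(T+2)$. Case (P3) arises at most once, since afterwards $av$ is branching, and it costs at most $2\log(T+2)$. The instances of (P2) have distinct values of $c(av)$, so they cost at most $\sum_{c=1}^T\log(1+1/c)=\log(T+1)$. Now add over the two values of $a$.
\end{proof}

\section{An Analysis of \PPMun{} on Enumerations}

In this section we show that the least cost of an enumeration has order $N/\log N$. We begin with the lower bounds, which also indicate what an optimal enumeration must look like.

\subsection{Lower Bounds}

\begin{lemma}\label{lem:lower}
Let $S$ be an enumeration, $n\geq3$ and $x=S_1\cdots S_n$. Then
\[
L_*(x)\geq2^{n-1}\qquad\text{and}\qquad L_*(x)\geq\sum_{w\in\bin^n}\log\occ{w}{x}.
\]
\end{lemma}

\begin{proof}
The start-up has length $2$. Fix $u\in\bin^{n-1}$ and consider the positions preceded by $u$. Both bits appear among them. Say that the first $r\geq1$ of them hold $b$ and the next holds the other bit $\bar b$. This next position is a miss. Its context $av$ is a suffix of $u$, so it costs at least $\log(r+1)\geq1$.

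From then on $u$ is branching, so each of the remaining bits is sent from a context that ends in $u$. A later position that completes the $j$th occurrence of $u0$, or of $u1$, therefore has probability at most $(j-1)/j$. The positions preceded by $u$ thus cost at least
\[
\log(r+1)+\log\frac{\occ{ub}{x}}{r}+\log\occ{u\bar b}{x}\geq\log\occ{u0}{x}+\log\occ{u1}{x}.
\]
Both bounds follow by summing over $u$.
\end{proof}

In the sequence $J$ of \cite{jm}, the zone $J_n$ consists of $n$ cyclic shifts of a de Bruijn string of order $n$. This is a string of length $2^n$ in which each $w\in\bin^n$ has exactly one cyclic occurrence.

\begin{corollary}\label{cor:lower}
Every enumeration $S$ satisfies $L_*(S\pre N)=\Omega(N/\log N)$. Moreover,
\[
L_*(J\pre N)=\Omega(N\log\log N/\log N).
\]
\end{corollary}

\begin{proof}
Each of the $n$ shifts in $J_n$ contains all but $n-1$ strings of length $n$. Hence at least $2^n-n^2$ such strings occur $n$ times or more, and $L_*(J_1\cdots J_n)\geq(2^n-n^2)\log n$. Both statements now follow from Lemma~\ref{lem:lower} and \eqref{eq:zone}, using the last complete zone of the prefix.
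\end{proof}

So the estimate for $J$ in \cite[Theorem 4.8]{jm} has the right order. More generally, an enumeration can have cost $O(N/\log N)$ only if the numbers $\occ{w}{S_1\cdots S_n}$, for $w\in\bin^n$, have bounded geometric mean, although their arithmetic mean is about $2n$.

\subsection{Construction and Properties of $M$}

For $t\geq1$ and $0\leq j<2^{t-1}$, let $w_j$ be the binary expansion of $j$ with $t-1$ digits, most significant first. Define $M=M_1M_2\cdots$ by the concatenations
\[
M_t=\prod_{j=0}^{2^{t-1}-1}0\,\widetilde{w_j}\;1\,w_j .
\]
Each string of length $t$ is a block exactly once, so $M$ is an enumeration. We call the first bit of a block a \emph{pivot}. Table~\ref{tab:M} shows $M_4$.

\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\textbf{0}000&\textbf{1}000&\textbf{0}100&\textbf{1}001&\textbf{0}010&\textbf{1}010&\textbf{0}110&\textbf{1}011\\
\textbf{0}001&\textbf{1}100&\textbf{0}101&\textbf{1}101&\textbf{0}011&\textbf{1}110&\textbf{0}111&\textbf{1}111
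\end{tabular}
\caption{The blocks of $M_4$, read row by row. Pivots are in bold.}
\label{tab:M}
\end{table}

Say that a string $x$ is \emph{$r$-mirrored at $p$} if it has positions $p-r,\ldots,p+r$ and
\[
\sum_{d=1}^r x[p+d]\,2^{d-1}\equiv 1-x[p]+\sum_{d=1}^r x[p-d]\,2^{d-1}\pmod{2^r}.
\]
Then $x$ is also $d$-mirrored at $p$ for each $d\leq r$. Given $x[p]$, the $d$ bits on either side of $p$ determine the $d$ bits on the other side.

\begin{remark}\label{rem:mirror}
$M_t$ is $(t-1)$-mirrored at each of its pivots except the first. Indeed, a pivot $1$ is the centre of the palindrome $\widetilde{w_j}1w_j$. A pivot $0$ is the centre of $w_j0\widetilde{w_{j+1}}$, where the two sums are $j+1$ and $j$.
\end{remark}

The idea is that the $d$th bit after a pivot is determined by a context shared by about $2^{t-d}$ blocks, so only the last few bits of a block should be expensive. However, \PPMun{} is not told where the pivots are, and one context can occur with several alignments and in several zones. The work lies in bounding this interference.

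For the rest of the section fix a large $n$ and put $X=M_1\cdots M_n$. An occurrence of a string in $X$ is \emph{interior} if it lies in a single zone together with the bit before it and the bit after it. The \emph{type} of an interior occurrence is $(t,\theta,\ell)$, where $M_t$ is its zone, $\theta$ is its starting position in $M_t$ modulo $2t$, and $\ell$ is its length. We refer to positions within the occurrence as \emph{offsets}. The type determines which offsets are pivots, and their values. Its \emph{width} is the greatest length of an interval of offsets without a pivot. The width is at most $t-1$.

\begin{lemma}\label{lem:type}
Let $\tau$ be a type with zone $M_t$ and width $\omega$.
\begin{enumerate}
\item If $I$ is an interval of offsets without a pivot, then at most $2^{t-1-|I|}$ occurrences of type $\tau$ show any prescribed bits on $I$.
\item At most $2^\omega$ strings have an occurrence of type $\tau$.
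\end{enumerate}
\end{lemma}

\begin{proof}
The interval $I$ falls inside some $w_j$ or $\widetilde{w_j}$, and its bits fix $|I|$ digits of $j$. Since $j$ and $\tau$ determine the occurrence, part 1 follows.

For part 2, take a longest pivot-free interval. By Remark~\ref{rem:mirror}, its bits determine those of the neighbouring maximal pivot-free intervals, which are no longer. If there is a further pivot beyond such a neighbour, then the neighbour has length $t-1$ and the argument can be repeated. Hence $\omega$ bits determine the string.
\end{proof}

\subsection{Tame Strings}

Let $s$ be an integer with $1\leq s\leq n/2$. An offset of $v$ is \emph{$s$-deep} if at least $s$ bits of $v$ lie on each side of it. A substring $v$ of $X$ is \emph{$s$-tame} if
\begin{enumerate}
\item[(T1)] all its occurrences are interior,
\item[(T2)] all its occurrences have width at least $n-s$, and
\item[(T3)] all its occurrences have pivots at the same $s$-deep offsets.
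\end{enumerate}
Under (T2), every zone $M_t$ containing $v$ satisfies $t-1\geq n-s\geq s$. The first lemma says that few strings fail to be tame.

\begin{lemma}\label{lem:few}
Let $\T$ be a set of types. Among the substrings of $X$ whose occurrences are all interior with types in $\T$, at most $|\T|^2\,2^{n-s/2}$ are not $s$-tame.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:type}, at most $|\T|2^{n-s}$ of them violate (T2). A string $v$ that satisfies (T2) and violates (T3) has occurrences of two types $\tau\neq\tau'$, both of width at least $n-s$, such that some $s$-deep offset $p$ is a pivot for $\tau'$ but not for $\tau$. Fix $\tau$, $\tau'$ and one such $p$. It suffices to show that at most $2^{n-s/2}$ strings $v$ have occurrences of both types.

Every such $v$ is $s$-mirrored at $p$, and $\tau'$ fixes $v[p]$. Let $M_t$ be the zone of $\tau$ and let $r=\lfloor s/2\rfloor$.

Suppose first that $\tau$ has no pivot in $I=[p-r,p+r]$. The mirror at $p$ leaves at most $2^r$ possibilities for the bits on $I$. By Lemma~\ref{lem:type}, the number of strings is at most $2^r\cdot2^{t-1-(2r+1)}\leq2^{n-s/2}$.

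Otherwise $\tau$ has a pivot $p'$ at distance $\delta$ from $p$, where $1\leq\delta\leq r$. We treat $p'=p+\delta$, the other case being symmetric. Then $v$ is also $(s-\delta)$-mirrored at $p'$. We claim that the bits on $[p,p']$ determine those on $[p-s,p+s]$. Indeed, suppose that the bits on $[p,p+e]$ are known, where $\delta\leq e\leq s$. The mirror at $p$ gives the bits on $[p-e,p]$. The mirror at $p'$ then gives all bits up to offset $p+\min(e+2\delta,s)$. Repeating this proves the claim.

The interval $I=[p'-s,p'-1]$ lies in $[p-s,p+s]$, so there are at most $2^\delta$ possibilities for the bits on it. It contains no pivot of $\tau$, because $s\leq t-1$. By Lemma~\ref{lem:type}, the number of strings is at most $2^\delta\cdot2^{t-1-s}\leq2^{n-s/2}$.
\end{proof}

The second lemma says that a tame special string nearly coincides with one or two blocks. Let $\T_s$ be the set of types $(t,\theta,\ell)$ such that $n-s<t\leq n$, $\theta$ is within $3s$ of a multiple of $t$, and $\ell$ is within $2s$ of $n$ or of $2n$. Then $|\T_s|=O(s^3)$, with a constant independent of $n$.

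\begin{lemma}\label{lem:shape}
Let $v$ be $s$-tame.
\begin{enumerate}
\item If $v$ has two $s$-deep pivots, then $\occ{v}{X}=1$.
\item If $v$ is special in $X$, then all its occurrences have types in $\T_s$, and $\occ{v}{X}\leq|\T_s|\,2^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part 1, two consecutive $s$-deep pivots delimit the same block in every occurrence of $v$. No string is a block of $M$ twice.

Now let $v$ be special. By (T1) it is not a prefix of $X$, so $0v$, $1v$, $v0$ and $v1$ all occur. By part 1 it has at most one $s$-deep pivot. Take an occurrence of $v$, of type $(t,\theta,\ell)$. We already know that $t>n-s$.

Suppose that there is no $s$-deep pivot. Then $\ell-2s<t$, so $n-s\leq\ell<n+2s$. A pivot-free interval of length at least $n-s$ therefore begins at an offset below $3s$. The last pivot of the zone before this interval is at most $s$ positions from its start. Hence the occurrence starts within $3s$ of a pivot, and its type is in $\T_s$.

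Suppose instead that there is one $s$-deep pivot, with $\ell_1$ bits of $v$ on its left and $\ell_2$ on its right. As there is no other, $\ell_1,\ell_2<t+s$. By (T2), $\max(\ell_1,\ell_2)\geq n-s$. If $\ell_1<n-s$, then $\ell_1+1\leq n-s\leq\ell_2$. In that case $X$ is $(\ell_1+1)$-mirrored at this pivot in every occurrence of $v$, so $v$ determines the bit that precedes it. This is impossible, so $\ell_1\geq n-s$, and symmetrically $\ell_2\geq n-s$. Hence $|\ell_1-t|\leq s$ and $|\ell-2n|\leq2s$, and the type is again in $\T_s$.

Finally, (T2) and Lemma~\ref{lem:type} show that $v$ has at most $2^s$ occurrences of each type.
\end{proof}

Put $s_0=\lfloor n/2\rfloor$, and call a substring of $X$ \emph{bad} if it is not $s_0$-tame.

\begin{lemma}\label{lem:bad}
The number of bad special strings is $O(n^82^{3n/4})$.
\end{lemma}

\begin{proof}
There are $O(n^3)$ non-interior occurrences of length at most $4n$, and $O(n^3)$ types of length at most $4n$. By Lemma~\ref{lem:few}, there are $O(n^62^{3n/4})$ bad strings of length at most $4n$.

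Let $v$ be special and longer than $4n$, and let $u$ be its suffix of length $4n$. Then $u$ occurs at least twice, and at least $3n$ of its offsets are $s_0$-deep. By part 1 of Lemma~\ref{lem:shape}, $u$ is bad. Also $\occ{u}{X}=O(n^2)$. Indeed, $u$ has $O(n^2)$ non-interior occurrences, and at most one occurrence of each of the $O(n^2)$ types of length $4n$, since these have full width.

It remains to see that at most $2\occ{u}{X}$ special strings end in a given $u$. Form the trie of the reversals of the prefixes of $X$ that end in $u$. Each special string ending in $u$ is one of these prefixes or gives a node with two children. There are fewer than $\occ{u}{X}$ such nodes.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
The enumeration $M$ satisfies $L_*(M\pre N)=\Theta(N/\log N)$. Up to a constant factor, no enumeration has a smaller cost.
\end{theorem}

\begin{proof}
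The lower bounds are in Corollary~\ref{cor:lower}. By \eqref{eq:zone}, it remains to prove that $L_*(X)=O(2^n)$.

For $1\leq s\leq s_0$, let $V_s$ be the set of special strings for which $s$ is the least index such that they are $s$-tame. By Lemma~\ref{lem:shape}, the occurrences of each $v\in V_s$ have types in $\T_s$, and $\log(\occ{v}{X}+2)=O(s)$. Lemma~\ref{lem:type} gives $|V_1|=O(2^n)$. For $s\geq2$, Lemma~\ref{lem:few} applied with $\T_s$ and $s-1$ gives $|V_s|=O(s^62^{n-s/2})$.

Every other special string is bad, and the logarithm of its number of occurrences is $O(n)$. By Lemmas~\ref{lem:special} and~\ref{lem:bad},
\[
L_*(X)=O\Big(2^n\sum_{s\geq1}s^72^{-s/2}\Big)+O(n^92^{3n/4})=O(2^n).\qedhere
\]
\end{proof}

\section{Comparison of \PPMk{k} and \PPMun}

In \cite[Theorem 4.11]{jm} the order $k$ is fixed while the prefix grows. Here we compare $L_*(x)$ with $\min_{k\geq0}L_k(x)$, so Bounded PPM is given the best order for $x$ at no charge. Lemma~\ref{lem:binom} with $k=0$ shows that this minimum is at most $N+O(\log N)$ when $|x|=N$.

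\subsection{A Limit on the Separation}

We first show that the minimum is noticeably below $N$ whenever $L_*(x)=O(N/\log N)$. The idea is that a string with few misses has few distinct substrings of length slightly above $\log N$. Bounded PPM can then afford such an order, and by \eqref{eq:chain} the empirical entropy cannot stay near $1$ that far.

\begin{theorem}\label{thm:limit}
Let $S$ be a sequence in which both bits occur, and let $C\geq1$. For all sufficiently large $N$,
\[
L_*(S\pre N)\leq\frac{CN}{\log N}\qquad\text{implies}\qquad
\min_{k\geq0}L_k(S\pre N)\leq\Big(1-\frac1{300C}\Big)N.
\]
\end{theorem}

\begin{proof}
Write $x=S\pre N$ and $L=L_*(x)\leq CN/\log N$. Let $k_0=\lfloor\log N-3\log\log N\rfloor$, and let $k=k_0+\Delta$ for an integer $0\leq\Delta\leq\log N$. Call position $i$ \emph{old} if $m_{i+1}>k$, that is, if it ends a string of length $k+1$ that has occurred before. Call it \emph{new} otherwise, and let $D$ be the number of new positions.

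At most $k_0+2^{k_0+1}=o(N)$ positions have $m_{i+1}\leq k_0$. By Lemma~\ref{lem:miss}, the list $m_1,\ldots,m_N$ splits into at most $L+O(1)$ strictly increasing runs. Each run has at most $\Delta$ terms in $(k_0,k]$. Therefore
\begin{equation}\label{eq:D}
D\leq\Delta L+o(N).
\end{equation}

The old positions are those covered by part 2 of Lemma~\ref{lem:binom}. At most $D$ strings of length $k$ precede a position of $x$, since the first position preceded by each is new. By \eqref{eq:binom} and the concavity of the logarithm, the old positions cost \PPMk{k} at most $NH_k(x)+3D\log(1+N/D)$.

Now take a new position $i$ after the start-up, with $v$ and $a$ as in (P1)--(P3). If $i$ is not a miss, then $m_i=m_{i+1}-1<k$, so \PPMk{k} starts in the longest relevant context. In case (P1) it pays the same as \PPMun. In case (P2) it pays at most one bit.

If $i$ is a miss, then $|v|<m_{i+1}\leq k$, because $v$ is branching. So \PPMk{k} escapes from at most $k-|v|$ deterministic contexts, each with count at most $c(av)$, and then sends the bit from $v$. It pays at most $k-|v|$ times as much as \PPMun. This factor is at most $\Delta$ when $|v|\geq k_0$. Distinct misses have distinct strings $av$, so at most $2^{k_0+1}$ misses have $|v|<k_0$. These cost $O(\log^2N)$ each, and $o(N)$ in total. Altogether,
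\begin{equation}\label{eq:Lk}
L_k(x)\leq NH_k(x)+3D\log(1+N/D)+D+(\Delta+1)L+o(N).
\end{equation}

With $\Delta=0$, \eqref{eq:D} and \eqref{eq:Lk} give $L_{k_0}(x)\leq(H_{k_0}(x)+o(1))N$. Now take $\Delta=\lfloor(\log N)/(100C)\rfloor$, so that $\Delta L\leq N/100$. Since $(3\log101+2)/100<1/4$, we get $L_k(x)\leq(H_k(x)+1/4)N$ for large $N$. If $H_k(x)\leq1/2$, the order $k$ proves the theorem. Otherwise \eqref{eq:chain} gives $k_0H_{k_0}(x)+\Delta/2\leq\log N$. Then $H_{k_0}(x)\leq1-1/(200C)+o(1)$, and the order $k_0$ proves it.
\end{proof}

\subsection{Construction and Properties of $U$}

We now show that $C$ cannot be replaced by any function tending to infinity. The sequence $U$ interleaves several mirrors, so that a bit is predictable only within a narrow range of orders. Smaller orders do not reach its mirror image, and larger orders select a context that has been seen only once. Padding moves this range from one part of the sequence to the next. We need the following ordering of $\bin^g$.

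\begin{lemma}\label{lem:pascal}
For each $g\geq1$ there is a bijection $E:\{0,\ldots,2^g-1\}\to\bin^g$ with the following property. If $0\leq r<g$ and $2^r\leq a<2^{r+1}$, then there is exactly one $a'<a$ such that $E(a')$ and $E(a)$ have the same first $r$ bits. The same holds for the last $r$ bits.
\end{lemma}

\begin{proof}
Identify $w\in\bin^g$ with $\sum_iw[i]z^i\in\mathbb F_2[z]$. If $a=\sum_je_j2^j$ in binary, put $E(a)=\sum_je_j(1+z)^{g-1-j}$. For $r\leq g$, the strings $E(a)$ with $a<2^r$ are the polynomials $(1+z)^{g-r}P$ with $\deg P<r$. A nonzero polynomial of this form has a term of degree below $r$ and a term of degree at least $g-r$. By linearity, these $2^r$ strings show each prefix of length $r$ once and each suffix of length $r$ once.

Hence exactly two numbers below $2^{r+1}$ give a prescribed prefix of length $r$, and exactly one of them is below $2^r$. For the prefix of $E(a)$, the other is $a$. The argument for suffixes is identical.
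\end{proof}

Let $q(t)$ be a nondecreasing function with positive integer values and $q(t)\leq\log\log t$ for large $t$. Assume that either $q\equiv1$ or $q\to\infty$. The sequence is $U=U_{t_0}U_{t_0+1}\cdots$ for a large constant $t_0$. The \emph{stage} $U_t$ has parameters
\[
q=q(t),\qquad h=2q^2,\qquad g=\lfloor t/h\rfloor,\qquad d=\lceil4g/h\rceil,\qquad\sigma=\lceil\sqrt t\,\rceil .
\]
For $0\leq p<q$ and $0\leq i<t^3$, let $\langle t,p,i\rangle$ be a prefix-free code of the triple, whose length is $O(\log t)$ and depends only on $t$. We choose $t_0$ so that this length is always at most $\sigma$. The stage is built as follows.
\begin{enumerate}
\item The \emph{tag} of $(t,p,i)$ is $1\,0^{2\sigma}1\,\langle t,p,i\rangle$.
\item For $w\in\bin^g$, cut $w$ into groups of $\sigma$ bits, the last possibly shorter, and put a $1$ before each group to obtain $\widehat w$. The \emph{cell} with label $(t,p,i)$ and \emph{data} $w$ is the tag of $(t,p,i)$ followed by $1^{pd}\,\widehat w$.
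\item For $a_0,\ldots,a_{h-1}\in\{0,\ldots,2^g-1\}$ and $0\leq p<q$, the \emph{row} $(a_0,\ldots,a_{h-1},p)$ consists of cells $i=0,\ldots,t^3-1$ with labels $(t,p,i)$. The data of cell $i$ is $E(a_{i\bmod h})$ if $\lfloor i/h\rfloor$ is even, and the reversal of this string otherwise.
\item $U_t$ lists all $q2^{gh}$ rows in the lexicographic order of $(a_0,\ldots,a_{h-1},p)$.
\end{enumerate}
Thus the data of cell $i$ is the reversal of the data of cell $i-h$. The length of a cell is $\ell_p=\ell_0+pd$, where $\ell_0=g+O(\sqrt t)$. Our assumptions give $(q-1)d=o(g)$. So, uniformly in $p$,
\begin{equation}\label{eq:cell}
\ell_p=(1+o(1))g,\qquad h\ell_p=(1+o(1))t .
\end{equation}

From now on let $U\pre N$ end in stage $n$, with $n$ large, and put $X=U_{t_0}\cdots U_n$. Since $t-h<gh\leq t$ in every stage and $N\geq|U_{n-1}|$, we have
\begin{equation}\label{eq:size}
|X|=O(n^42^n),\qquad N=\Omega\big(n^42^{n-h(n)}/h(n)\big).
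\end{equation}
As $h(n)=o(\log n)$, it follows that $N\geq2^n$ and $\log N=(1+o(1))n$. Call a stage $t\leq n$, and its rows and tags, \emph{late} if $t\geq n/3$. The earlier stages have total length $O(n^42^{n/3})$.

\begin{lemma}\label{lem:unique}
A late tag occurs in $X$ only at the start of the cells with its label. Any $h$ consecutive cells of a late row form a string that occurs only once in $X$.
\end{lemma}

\begin{proof}
Apart from the runs $0^{2\sigma}$ in the tags, every run of zeros in $X$ has length at most $\lceil\sqrt n\,\rceil$. In a late stage, $2\sigma\geq2\sqrt{n/3}$ exceeds this. So an occurrence of a late tag starts where some cell starts, and the labels agree because the code is prefix-free. Given $h$ consecutive cells, a tag identifies $t$, $p$ and their place in the row, and the data identify $a_0,\ldots,a_{h-1}$.
\end{proof}

\subsection{\PPMun{} on $U$}

\begin{lemma}\label{lem:Ustar}
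With $q=q(n)$ and $h=h(n)$, we have $L_*(U\pre N)=O(qh2^h\,N/\log N)$.
\end{lemma}

\begin{proof}
By \eqref{eq:size}, it suffices to show that the sum in Lemma~\ref{lem:special}, taken for $X$, is $O(qn^32^n)$. Each term is $O(n)$. A special string occurs at least twice, so by Lemma~\ref{lem:unique} each of its occurrences covers only $O(n)$ positions of late stages. We first remove three classes of special strings.
\begin{itemize}
\item Those with an occurrence starting before the late stages. There are at most $2^{2n/3}n^{O(1)}$.
\item Those with an occurrence inside the late stages that contains the first or last bit of a row. There are $O(q2^n)$ rows, and so $O(qn^22^n)$ such strings.
\item Those with an occurrence inside a late row that contains no complete tag. Such an occurrence meets the data of at most one cell, so there are at most $2^{n/2}n^{O(1)}$.
\end{itemize}
Together these contribute $O(qn^32^n)$.

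Let $v$ be any other special string. By Lemma~\ref{lem:unique}, all its occurrences lie in rows with the same $t$ and $p$, and occupy the same interval $W$ of positions in those rows. For the rest of the proof, $g$ and $h$ refer to stage $t$. Regard the bits of $E(a_0),\ldots,E(a_{h-1})$ as $gh$ variables. Each position of a row holds a constant or a variable, and each assignment to the variables gives one row. If $s$ variables are absent from $W$, then $W$ yields $2^{gh-s}$ strings with $2^s$ occurrences each.

Since $v$ is special and is not a prefix of $X$, both positions adjacent to $W$ hold variables absent from $W$. Say that they lie in cells $i<i'$. Let $W$ contain the last $\alpha$ data bits of cell $i$ and the first $\beta$ data bits of cell $i'$, where $0\leq\alpha,\beta<g$. Lemma~\ref{lem:unique} gives $i'-i\leq h$.

If $i'-i=h$, the data of the two cells are reversals of each other. The left neighbour of $W$ would then reappear in $W$ if $\alpha<\beta$, and the right neighbour would if $\beta<\alpha$. So $\alpha=\beta=g-s$. If $i'-i<h$, then $1\leq g-\alpha\leq s$ and $gh-s=\alpha+(i'-i-1)g+\beta$, so $i$, $s$ and $\alpha$ determine $W$. Hence at most $s+1$ intervals are possible for given $t,p,i,s$. Each triple $(t,p,i)$ therefore contributes at most
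\[
\sum_{s\geq1}(s+1)\,2^{gh-s}\log(2^s+2)=O(2^t),
\]
and the sum over all triples is $O(qn^32^n)$.
\end{proof}

\subsection{Bounded PPM on $U$}

\begin{lemma}\label{lem:Uk}
If $q\to\infty$, then $\min_{k\geq0}L_k(U\pre N)\geq(1-o(1))N$.
\end{lemma}

\begin{proof}
Let $x=U\pre N$ and fix any $k$. All estimates below are uniform in $k$. A \emph{slab} is the run of rows of a stage that share the value of $a_0$. The late slabs wholly inside $x$ cover all but $O(n^42^{n/3})+2^{-g(n)}|U_n|=o(N)$ of its positions. Call a cell of such a slab, with label $(t,p,i)$, \emph{good} if
\[
i\geq h,\qquad h\nmid i,\qquad\text{and either}\quad k\leq(h-1)\ell_p\quad\text{or}\quad k\geq(h+1)\ell_p .
\]
In a late stage $(h-1)d\geq(4-o(1))g>2\ell_p$, which gives $(h+1)\ell_p<(h-1)\ell_{p+1}$. So the last condition fails for at most one of the $q$ values of $p$. The proportion of cells of a slab that are not good is thus $O(h/t^3+1/h+1/q)=o(1)$. By \eqref{eq:cell}, it suffices to account for a cost of $g-3$ bits per good cell.

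Group the good cells into \emph{bundles}: two cells are in the same bundle if they have the same label $(t,p,i)$ and their rows differ only in $a=a_{i\bmod h}$. As $h\nmid i$, varying $a$ does not leave the slab. Hence each bundle has $2^g$ cells, which appear in increasing order of $a$.

Call a position \emph{fresh} if fewer than $k$ bits precede it, or if it is the first position preceded by those $k$ bits. By part 1 of Lemma~\ref{lem:binom},
\begin{equation}\label{eq:split}
L_k(x)\geq B_k(x)+(\text{cost of the fresh positions}).
\end{equation}
We show that each bundle contributes at least $(g-3)2^g$ to one of these two terms.

\emph{Bundles with $k\leq(h-1)\ell_p$.} The $k$ bits before a data bit of cell $i$ lie in cells $i-h+1,\ldots,i$, and all but the last of these cells are the same throughout the bundle. Let $1\leq s\leq g$, and fix the first $g-s$ data bits of cell $i$. In the $2^s$ cells of the bundle that match, the next data bit is preceded by the same $k$ bits, and it is $0$ in exactly half of them. Call these $2^s$ positions a \emph{class}. The classes arising from all bundles of this kind are disjoint. A binomial coefficient $\binom{\alpha+\beta}{\alpha}$ is nondecreasing in $\alpha$ and $\beta$, and
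\[
\binom{\alpha+\alpha'+\beta+\beta'}{\alpha+\alpha'}\geq\binom{\alpha+\beta}{\alpha}\binom{\alpha'+\beta'}{\alpha'}.
\]
So each class adds at least $\log\binom{2^s}{2^{s-1}}\geq2^s-s-1$ to $B_k(x)$. The bundle adds at least
\[
\sum_{s=1}^g2^{g-s}(2^s-s-1)\geq(g-3)2^g .
\]

\emph{Bundles with $k\geq(h+1)\ell_p$.} Take a cell of the bundle with $2^r\leq a<2^{r+1}$, and the position of one of its first $r+1$ data bits. If $k$ bits precede this position, they include cells $i-h,\ldots,i-1$. So the position is fresh by Lemma~\ref{lem:unique}.

Let $u$ be the context at this position that starts at the $r$th last data bit of cell $i-h$, or at the start of cell $i-h+1$ if $r=0$. Then $|u|\leq k$. The string $u$ contains a tag and all of cells $i-h+1,\ldots,i-1$, so it occurs only at the same place in the rows of the bundle. It contains at most $r$ data bits of cell $i$, and these mirror bits of cell $i-h$ that it also contains. Hence $u$ occurs in such a row exactly when the last $r$ data bits of cell $i-h$ agree with the present ones. By Lemma~\ref{lem:pascal}, this holds for exactly one earlier row, so $c(u)=1$.

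The context in which \PPMk{k} starts is relevant and ends in $u$, so it also has count $1$. The first symbol sent, whether a bit or an escape, has probability $1/2$. The fresh positions of the bundle therefore cost at least
\[
\sum_{r=0}^{g-1}2^r(r+1)>(g-1)2^g .
\]
Summing over all bundles in \eqref{eq:split} completes the proof.
\end{proof}

\section{Lempel-Ziv 77 and 78}

Both Lempel-Ziv algorithms cut their input into \emph{phrases}. In LZ78, the next phrase is the shortest nonempty prefix of the unread input that is not yet a phrase. The $j$th phrase is encoded by a pointer and its last bit, in $\log j+O(1)$ bits. We take LZ77 with an unbounded window and overlaps allowed. Its next phrase is the shortest nonempty prefix of the unread input that has no occurrence starting earlier. On an input of length $N$, a phrase of length $\ell$ is encoded by a position, a length and its last bit, in $\lceil\log N\rceil+O(\log(\ell+1))$ bits. In either algorithm the final phrase may be cut short.

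Let $z_{77}(x)$ and $z_{78}(x)$ be the numbers of phrases. We use two known facts about strings $x$ of length $N$. Both numbers are at most $(1+o(1))N/\log N$ \cite{lz76,lz78}. Also, for each fixed $k$, the output of LZ78 has length at most $NH_k(x)+o(N)$, uniformly in $x$ (see \cite{km}).

\begin{lemma}\label{lem:z}
If both bits occur in $S$, then $z_{77}(S\pre N)\leq L_*(S\pre N)+O(1)$.
\end{lemma}

\begin{proof}
Let $wb$ be a phrase, other than the final one, that ends after the start-up. When $b$ is read, $w$ is a relevant context and $c_b(w)=0$. So $w$ becomes branching, and the position is a miss by Lemma~\ref{lem:miss}.
\end{proof}

\begin{lemma}\label{lem:Ulz}
Whether $q\equiv1$ or $q\to\infty$, the sequence $U$ is normal and $\rho_{\mathrm{LZ77}}(U)=\rho_{\mathrm{LZ78}}(U)=1$.
\end{lemma}

\begin{proof}
Cut each complete late row of $U\pre N$ into groups of $h$ consecutive cells, leaving fewer than $h$ cells over. The groups cover $(1-o(1))N$ positions. By \eqref{eq:cell} and \eqref{eq:size}, each has length at most $(1+o(1))\log N$.

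In both parsings, a phrase without its last bit is empty or has an earlier occurrence. By Lemma~\ref{lem:unique} a group has no earlier occurrence, so it contains the last bit of some phrase. Both parsings thus have $z=(1+o(1))N/\log N$ phrases. By concavity, the lengths in LZ77 take $O(z\log(1+N/z))=o(N)$ bits. So both outputs have length $(1+o(1))N$.

The second fact above now gives $H_k(U\pre N)\to1$ for every $k$. By \eqref{eq:chain}, the distribution of cyclic substrings of length $k$ has entropy tending to $k$, and hence tends to the uniform distribution. Cyclic and ordinary counts differ by less than $k$, so $U$ is normal.
\end{proof}

We can now state the two remaining separations.

\begin{theorem}\label{thm:lz}
Every sequence $S$ with $\rho_{\mathrm{LZ77}}(S)>0$ satisfies $L_*(S\pre N)=\Omega(N/\log N)$. There is a normal sequence $U$ such that
\begin{enumerate}
\item $L_*(U\pre N)=\Theta(N/\log N)$,
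\item $\rho_{\mathrm{LZ77}}(U)=\rho_{\mathrm{LZ78}}(U)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
An LZ77 phrase takes $O(\log N)$ bits. So $\rho_{\mathrm{LZ77}}(S)>0$ implies $z_{77}(S\pre N)=\Omega(N/\log N)$. In particular both bits occur in $S$, and Lemma~\ref{lem:z} applies. For the second statement take $q\equiv1$ in Lemmas~\ref{lem:Ustar} and~\ref{lem:Ulz}.
\end{proof}

\begin{theorem}\label{thm:final}
For every function $f$ with $f(N)\to\infty$, there is a normal sequence $U$ such that
\begin{enumerate}
\item $L_*(U\pre N)\leq f(N)N/\log N$ for all large $N$, and $R_{\PPMun}(U)=0$,
\item $\min_{k\geq0}L_k(U\pre N)=(1+o(1))N$,
\item $\rho_{\mathrm{LZ77}}(U)=\rho_{\mathrm{LZ78}}(U)=1$.
\end{enumerate}
If $f$ is bounded, no sequence satisfies both 1 and 2.
\end{theorem}

\begin{proof}
Replacing $f(N)$ by $\min(f(N),\log\log N)$, we may assume that $f(N)=o(\log N)$. Let $q$ tend to infinity so slowly that
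\[
q(n)h(n)2^{h(n)}=o\Big(\inf_{N\geq2^n}f(N)\Big).
\]
A prefix ending in a large stage $n$ has $N\geq2^n$, so Lemma~\ref{lem:Ustar} gives 1. Lemma~\ref{lem:Uk} and the bound $L_0(U\pre N)\leq N+O(\log N)$ give 2. Lemma~\ref{lem:Ulz} gives 3 and normality. The last statement follows from Theorem~\ref{thm:limit}, since the two constant sequences have $L_0=O(\log N)$ and so fail 2.
\end{proof}

\section{Open Questions}

Theorem~\ref{thm:main} leaves a constant undetermined. What is the infimum, over enumerations $S$, of $\limsup_N L_*(S\pre N)\log N/N$? The analysis of $U$ relies on its tags. Can the sequences in Theorems~\ref{thm:lz} and~\ref{thm:final} be taken to be enumerations? Finally, our bounds are for Method C, where the escape probability depends only on the counts of the current context. What is the least cost of an enumeration when escape probabilities are learned across contexts?

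\end{document}
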